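\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\Ndim}{\mathsf{N}}
\newcommand{\psidim}{\Psi\text{-}\mathrm{dim}}
\newcommand{\Halve}{\mathsf{Halve}}
\newcommand{\Vote}{\mathsf{Vote}}
\newcommand{\Fit}{\mathsf{Fit}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{On Time-Bounded Multiclass PAC Learning}
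\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agnostic multiclass PAC learning by algorithms that obey a time bound. For finite label spaces, \citet{GLU} proved that the computable $\Psi$-dimension characterizes computable PAC learnability exactly when $\Psi$ is a distinguisher. Their learner takes time at least exponential in the length of the instances. We prove that this meta-characterization holds within every family of time bounds, polynomial time included, and we make it quantitative. With $K$ labels, one algorithm turns any $k$-witness, $k\ge1$, into a learner that uses $O((k\log K+\log(1/\delta))/\eps^2)$ examples and $\eps^{-(k+1)}(K\log\frac1{\eps\delta})^{O(k)}$ operations. For fixed $K$ and the least available $k$, this sample size is optimal, for every class, among learners obeying the time bound. The exponent $k+1$ is optimal among learners that use the witness as an oracle. Finally, we characterize polynomial-time learnability with infinitely many labels, and show that a witness for the DS dimension does not suffice there unless $\mathsf{NP}\subseteq\mathsf{P}/\poly$.
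\end{abstract}

\section{Introduction}

In the Probably Approximately Correct (PAC) model of \citet{Val}, combinatorial dimensions determine how much data a learning problem needs. They do not determine whether an algorithm can make use of that data. The computable PAC (CPAC) model of \citet{AABLU} asks for such an algorithm, and in this model dimensions are replaced by \emph{witnesses}. A $k$-witness receives $k+1$ points and exhibits a pattern that the class does not realize on them. A binary class is CPAC learnable if and only if it has a computable witness \citep{Ste,DKRS}. With finitely many labels there is one notion of witness for each family $\Psi$ of maps from the labels to $\{0,1,*\}$. The main theorem of \citet{GLU} says that computable $\Psi$-witnesses characterize CPAC learnability if and only if $\Psi$ is a \emph{distinguisher}.

These results do not yield efficient learners. The learner of \citet{GLU}, like its binary predecessor, lists labelings of all instances up to the largest one in the sample. On $n$-bit instances this takes time at least exponential in $n$, however fast the witness is. One may therefore ask whether witnesses capture only the computability of learning, or also its complexity.

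We show that they capture its complexity. Let $\Cc$ be any family of time bounds. Our main result, Theorem~\ref{thm:meta}, states that $\Psi$-witnesses running within $\Cc$ characterize learnability within $\Cc$ if and only if $\Psi$ is a distinguisher. The family of all computable bounds gives the theorem of \citet{GLU}, and the family of polynomials gives a characterization of polynomial-time agnostic learnability. As in the CPAC model, learners are deterministic and may be improper, and their sample size does not depend on the length of the instances.

The theorem is also quantitative. Fix the label space, and suppose that the least $k$ for which there is a Natarajan $k$-witness within $\Cc$ is positive. Then the optimal sample size of a learner within $\Cc$ is
\[
\Theta\Big(\frac{k+\log(1/\delta)}{\eps^2}\Big).
\]
It is attained by a learner whose running time, up to logarithmic factors, is that of $\eps^{-(k+1)}$ calls to the witness. No black-box conversion has a smaller exponent, whatever its sample size (Theorem~\ref{thm:oracle}). We end with infinite label spaces, where polynomial-time learnability is equivalent to a Natarajan witness together with a second kind of certificate, which is always available when there are finitely many labels (Theorem~\ref{thm:infinite}).

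\subsection{Related Work}

\paragraph{Computable Learnability.}
The closest works are \citet{GLU} and \citet{DKRS}. Both embed the class in a larger one that has a computable empirical risk minimizer (ERM). With classical bounds for ERM, this already gives our upper bound on the sample size when time is unrestricted. Extracting a witness from a learner by an effective No-Free-Lunch argument is due to \citet{AABLU} and \citet{Ste}. \citet{KK} show that the effective VC dimension can take any value above the VC dimension.

\paragraph{Multiclass Learnability.}
The Natarajan dimension comes from \citet{Nat}, and distinguishers from \citet{BCHL}, who proved the meta-characterization without computational requirements. \citet{DSBS} bound the sample complexity of ERM with finitely many labels. For arbitrary label spaces, learnability is characterized by the DS dimension \citep{DS,BCDMY}, and \citet{Pab} gives sharp bounds in terms of it. These works place no limit on the learner's time.

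\paragraph{Efficient Learnability.}
\citet{BEHW} relate efficient proper learning to finding consistent hypotheses. \citet{Vad} and \citet{KL} relate efficient improper learning to refutation, and \citet{DG} learn from an oracle that decides realizability or, in the agnostic case, returns the minimum empirical risk. These reductions are polynomial in the dimension and incur polynomial losses in sample size. A witness excludes only one pattern per query, and Theorem~\ref{thm:oracle} shows that this forces a cost exponential in $k$. In complexity theory, a language $L$ for which the class $\{L\}$ has a polynomial-time witness is called \emph{approximable} or \emph{membership comparable} \citep{BKS,Ogi}. Computing a polynomial-size list of candidate labelings from such a witness is a known tool there. Lemma~\ref{lem:tree} is a multiclass version with the running time that we need.

\paragraph{Borrowed Techniques.}
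Our learner uses the suffix voting of \citet{ACSZ} and the boost-by-majority potential of \citet{Fre}, with a grouping of examples in the spirit of \citet{LS}. As in \citet{HKLM}, it runs a realizable learner on all candidate labelings of an unlabeled sample. It compares the resulting predictors by chaining, with a different sample size at each level, as in multilevel Monte Carlo \citep{Gil}. We prove the versions that we use.

\section{Problem Set-up}

\paragraph{Notation.}
The instance space is $\X=\{0,1\}^*$, ordered by length and then lexicographically, and thereby identified with $\mathbb N$. Until Section~\ref{sec:infinite}, the label space $\Y$ has finite size $K\ge2$. Classes $\Hc\subseteq\Y^\X$ are nonempty, and we assume nothing about their representation. We write $[r]=\{1,\dots,r\}$ and $\log=\log_2$. Ties in plurality votes go to the least label. A plurality vote can be wrong only if at least half of the voters are wrong. Put
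\[
\kappa=\binom K2,\qquad B_k(r)=\sum_{i=0}^k\binom ri\kappa^i,\qquad B_{-1}(r)=0 .
\]
Then $B_k(r)=B_k(r-1)+\kappa B_{k-1}(r-1)$, and $B_k(r)\le(e\kappa r/k)^k$ for $r\ge k\ge1$.

\paragraph{Time-bounded learnability.}
The risk of $f:\X\to\Y$ under a distribution $D$ on $\X\times\Y$ is $\R_D(f)=\Pr_{(x,y)\sim D}[f(x)\ne y]$. A \emph{learner} with sample size $m$ is a pair of deterministic algorithms. The training algorithm maps $S\in(\X\times\Y)^m$ to a description of a predictor $f_S$, and the prediction algorithm maps this description and a point $x$ to $f_S(x)$. For rational $\eps,\delta$, it is an \emph{$(\eps,\delta)$-learner} for $\Hc$ if for every $D$,
\[
\Pr_{S\sim D^m}\Big[\R_D(f_S)>\inf_{h\in\Hc}\R_D(h)+\eps\Big]\le\delta .
\]
A \emph{time bound} is a nondecreasing function $t$ with $t(n)>n$, and $\Cc$ is always a nonempty family of time bounds. Time is measured on a random-access machine.

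\begin{definition}[$\Cc$-learnability]
A learner \emph{runs within $\Cc$} if, for some $t\in\Cc$, training on any $S$ and then predicting at any $x$ takes time $O(t(n))$, where $n$ is the largest length of $x$ or of an instance in $S$. The hidden constant may depend on the learner. Let $m_\Cc(\Hc,\eps,\delta)$ be the least sample size of an $(\eps,\delta)$-learner for $\Hc$ that runs within $\Cc$. The class $\Hc$ is \emph{$\Cc$-learnable} if this number is finite for all $\eps,\delta>0$.
\end{definition}

The definition allows a different learner for each $(\eps,\delta)$, which strengthens our lower bounds. Our upper bound for finite $\Y$ is attained by one algorithm, with explicit dependence on $\eps$ and $\delta$.

\paragraph{Time-bounded dimensions.}
The following witnesses are those of \citet{GLU}. We add only the time bound. A witness runs within $\Cc$ if, for some $t\in\Cc$, it is computable in time $O(t(n))$ on instances of length at most $n$.

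\begin{definition}[Time-bounded Natarajan dimension]
A \emph{query of size $r$} is a set $X$ of $r$ points together with a two-element set $E_x\subseteq\Y$ for each $x\in X$. A \emph{Natarajan $k$-witness} for $\Hc$ answers each query of size $k+1$ with a labeling in $\prod_{x\in X}E_x$ that is not in $\Hc|_X$. Let $\Ndim_\Cc(\Hc)$ be the least $k$ for which such a witness runs within $\Cc$, or $\infty$ if there is none.
\end{definition}

\begin{definition}[Time-bounded $\Psi$-dimension]
Let $\Psi$ be a family of maps $\Y\to\{0,1,*\}$. A \emph{$k$-witness of $\Psi$-dimension} for $\Hc$ receives distinct points $x_1,\dots,x_{k+1}$ and maps $\psi_1,\dots,\psi_{k+1}\in\Psi$. It returns a vector in $\{0,1\}^{k+1}$ that differs from $(\psi_i(h(x_i)))_i$ for every $h\in\Hc$. Let $\psidim_\Cc(\Hc)$ be the least $k$ for which such a witness runs within $\Cc$, or $\infty$ if there is none. The family $\Psi$ is a \emph{distinguisher} if every two-element subset of $\Y$ is mapped onto $\{0,1\}$ by some $\psi\in\Psi$.
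\end{definition}

These dimensions do depend on $\Cc$. Membership comparable languages lie in $\mathsf P/\poly$ \citep{Ogi}. So if $L$ is decidable and outside $\mathsf P/\poly$, the class $\{L\}$ has Natarajan dimension $0$ for computable bounds and $\infty$ for polynomial bounds.

An \emph{operation} is a machine instruction, a comparison or copy of instances, or a call to the witness. If the witness runs in time $O(t(n))$, so does each operation.

\section{Characterizing Time-Bounded Learnability with the Natarajan Dimension}

We first bound $\Ndim_\Cc$ by the sample size of any learner within $\Cc$. We then build a learner from a witness, which is the main part of the argument.

\subsection{Finite Dimension as a Necessary Condition}

\begin{theorem}\label{thm:necessary}
Let $\eps\le1/16$ and $\delta\le1/8$, and suppose that $m=m_\Cc(\Hc,\eps,\delta)$ is finite. Then $\Ndim_\Cc(\Hc)\le512\,\eps^2m$. If $\Ndim_\Cc(\Hc)\ge1$, then also $m\ge\ln(1/(4\delta))/(256\,\eps^2)$.
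\end{theorem}

We use the hard distributions of Assouad's method. Fix a learner with sample size $m$, a query $(X,(E_x))$ of size $r$, and a rational $\gamma\in(0,1]$. For $\sigma\in\prod_xE_x$, let $D_\sigma$ choose $x\in X$ uniformly, and label it $\sigma(x)$ with probability $(1+\gamma)/2$ and by the other element of $E_x$ otherwise. Let $F_\sigma$ be the fraction of $X$ on which $f_S$ differs from $\sigma$, where $S\sim D_\sigma^m$, and put $p_\sigma=\Pr[F_\sigma>1/8]$.

\begin{lemma}\label{lem:assouad}
If $\gamma\le1/2$ and $r\ge8m\gamma^2$, or if $\gamma=1$ and $r\ge2m$, then $\max_\sigma p_\sigma\ge1/7$. If $\gamma\le1/2$ and $r=1$, then $\max_\sigma p_\sigma\ge\frac14e^{-4m\gamma^2}$.
\end{lemma}

\begin{proof}
Let $\sigma,\sigma'$ differ only at $x$. Write $\mathrm{TV}$ and $\mathrm{KL}$ for the total variation distance and the relative entropy between $D_\sigma^m$ and $D_{\sigma'}^m$. Then
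\[
\Pr_{S\sim D_\sigma^m}[f_S(x)\ne\sigma(x)]+\Pr_{S\sim D_{\sigma'}^m}[f_S(x)\ne\sigma'(x)]\ge1-\mathrm{TV}.
\]
For $\gamma\le1/2$ we have $\mathrm{KL}=\frac{m\gamma}r\ln\frac{1+\gamma}{1-\gamma}\le4m\gamma^2/r$. We use the standard inequalities $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ \citep[Chapter~2]{Tsy}. The second inequality gives the last claim.

Under either hypothesis of the first claim we have $\mathrm{TV}\le1/2$; for $\gamma=1$, this is because $x$ is sampled with probability at most $m/r$. Averaging over $x$ and $\sigma$ gives a $\sigma$ with $\E F_\sigma\ge1/4$. Since $\E F_\sigma\le\frac18+\frac78p_\sigma$, we get $p_\sigma\ge1/7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
Take an $(\eps,\delta)$-learner within $\Cc$ with sample size $m$. Let $\gamma=8\eps$ and $r=\lfloor512\eps^2m\rfloor+1$. Given a query of size $r$, train the learner on all $(2r)^m$ samples from the query and evaluate each predictor on $X$. Compute every $p_\sigma$ exactly, and return a maximizer $\sigma$. The number of calls to the learner is a constant, so this procedure runs within $\Cc$.

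Suppose that some $h\in\Hc$ extends $\sigma$. Then $\R_{D_\sigma}(f_S)-\R_{D_\sigma}(h)\ge\gamma F_\sigma$, and so $p_\sigma\le\delta<1/7$. This contradicts Lemma~\ref{lem:assouad}. The procedure is therefore an $(r-1)$-witness.

If $m<\ln(1/(4\delta))/(256\eps^2)$, run the same procedure with $r=1$. The lemma gives $p_\sigma>\delta$, so the procedure is a $0$-witness.
\end{proof}

\begin{remark}\label{rem:realizable}
The proof does not use the finiteness of $\Y$. With $\gamma=1$ and $r=2m+1$, it also gives $\Ndim_\Cc(\Hc)\le2m$ for a learner within $\Cc$ that meets the $(1/8,1/8)$ guarantee only on distributions realizable by $\Hc$.
\end{remark}

\subsection{Finite Dimension as a Sufficient Condition}

We write $\Gamma$ for any quantity bounded by $(K\log\frac1{\eps\delta})^{O(k)}$, with an absolute constant in the exponent.

\begin{theorem}\label{thm:learner}
There is a deterministic algorithm that, given $K\ge2$, $k\ge1$, $\eps,\delta\in(0,1/2]$ and oracle access to a Natarajan $k$-witness for $\Hc$, is an $(\eps,\delta)$-learner for $\Hc$ with sample size
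\[
O\Big(\frac{k\log K+\log(1/\delta)}{\eps^2}\Big).
\]
Training takes $\eps^{-(k+1)}\Gamma$ operations, and each prediction takes $\Gamma$ operations.
\end{theorem}

The proof has three steps. We list candidate labelings of a finite set, build a realizable learner with cheap predictions, and then select among the predictors trained on the candidates. Fix the witness $w$. Call a labeling of a finite set \emph{admissible} if it extends no answer of $w$. Every restriction of a member of $\Hc$ is admissible.

\paragraph{Listing candidate labelings.}
The next lemma turns the inductive proof of the multiclass Sauer lemma \citep{Nat,HL} into an algorithm. Testing every candidate against every query would be too slow, so the algorithm records why each labeling was discarded.

\begin{lemma}\label{lem:tree}
Let $k\ge0$, and let $x_1,\dots,x_r$ be distinct points. In $B_{k+1}(r)\cdot\poly(k+1,\log(rK))$ operations one can compute a prefix-closed set $\Tc$ of label sequences, stored as a tree, such that for each $i\le r$, the set $\Tc$ has at most $B_k(i)$ members of length $i$ and contains every admissible labeling of $x_1,\dots,x_i$.
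\end{lemma}

\begin{proof}
An \emph{oracle of arity $a$} is any function $u$ that answers each query $(X,(E_x))$ of size $a$ on the given points with an element of $\prod_xE_x$. By recursion on $a$ we construct a prefix-closed set $\Tc$ with at most $B_{a-1}(i)$ members of length $i$. For each prefix-minimal sequence outside $\Tc$ of length at most $r$, we also record a \emph{reason}: a query whose answer that sequence extends. A sequence that extends no answer must then belong to $\Tc$. The lemma is the case $u=w$ and $a=k+1$.

\underline{Construction.}
For $a=0$, let $\Tc=\emptyset$. The reason for the empty sequence is the empty query.

For $a\ge1$, level $\Tc_0$ consists of the empty sequence. Suppose that level $\Tc_{i-1}$ is known. For each two-element set $E\subseteq\Y$, define an oracle of arity $a-1$ on $x_1,\dots,x_{i-1}$ as follows: add $(x_i,E)$ to the query, call $u$, and delete the label of $x_i$ from the answer. Recursively compute the set $\Tc^E$ for this oracle.

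For each $p\in\Tc_{i-1}\setminus\Tc^E$, find the shortest prefix of $p$ outside $\Tc^E$, and let $Q$ be its reason. Call $u$ on $Q$ with $(x_i,E)$ added, and let $y\in E$ be the label that the answer gives to $x_i$. The sequence $py$ extends this answer. Discard $py$, with the enlarged query as its reason. After all $E$ have been treated, let $\Tc_i$ consist of the one-label extensions of members of $\Tc_{i-1}$ that were not discarded.

\underline{Size.}
If $p$ has $c$ surviving extensions, then $p\in\Tc^E$ for each of the $\binom c2\ge c-1$ pairs $E$ of surviving labels. Hence
\[
|\Tc_i|\le|\Tc_{i-1}|+\sum_E|\Tc^E_{i-1}|\le B_{a-1}(i-1)+\kappa B_{a-2}(i-1)=B_{a-1}(i).
\]

\underline{Cost.}
Count one step for each recursive call and for each triple $(i,E,p)$, at all depths of the recursion. The number $c_a(r)$ of steps satisfies $c_0(r)=0$ and, by induction on $a$,
\[
c_a(r)\le\sum_{i=1}^r\kappa\big(c_{a-1}(i-1)+B_{a-1}(i-1)+1\big)\le2a\sum_{i=1}^r\kappa B_{a-1}(i-1)\le2aB_a(r).
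\]
Store the sequences of all calls as nodes of one shared trie, and give each new node pointers to its ancestors at distances $1,2,4,\dots$. Each call keeps its members and reasons in balanced search trees indexed by node addresses. Since $\Tc^E$ is prefix-closed, the shortest prefix of $p$ outside it is found by $O(\log(2r))$ lookups. The creation of the $K\le2\kappa$ children of $p$ is charged to the $\kappa$ triples containing $p$. A call to a derived oracle takes one call to $w$ and $\poly(k+1)$ further operations. Each step thus costs $\poly(k+1,\log(rK))$ operations.
\end{proof}

\paragraph{A realizable learner with cheap predictions.}
From now on $k\ge1$. After decreasing $\eps$ and $\delta$ by factors of at most two, we may assume that they are powers of two. Put
\[
d=\lceil k\log K+\log(1/\delta)\rceil\ge k+1,\qquad J=\log(1/\eps)+2 .
\]
Since $k\ln(ed/k)\le d$ and $k\ln\kappa\le2d$, for $z\ge1$ we have
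\begin{equation}\label{eq:growth}
\ln B_k(dz)\le d(3+\ln z),\qquad B_k(dz)\le z^k\Gamma,\qquad B_{k+1}(dz)\le z^{k+1}\Gamma .
\end{equation}

Let $S$ be a labeling of a finite set. Define $\Halve(S,x)$ to be $S(x)$ if $x$ is in the domain of $S$. Otherwise, let $Z$ be that domain together with $x$, and apply Lemma~\ref{lem:tree} to $Z$ in increasing order. Among the listed labelings of $Z$ that agree with $S$ on all points before $x$, take a plurality vote on the label of $x$. If there are none, return the least label.

\begin{lemma}\label{lem:halve}
If $h$ is an admissible labeling of a finite set $Z$, then $\Halve(h|_{Z\setminus\{x\}},x)\ne h(x)$ for at most $\log B_k(|Z|)$ points $x\in Z$.
\end{lemma}

\begin{proof}
All these predictions use the same list, which contains $h$. Go through $Z$ in increasing order, keeping the listed labelings that agree with $h$ so far. Each wrong prediction removes at least half of them, and $h$ is never removed.
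\end{proof}

Given $q$ consistently labeled sequences of even length $s$, let $S_\ell$ be the labeling formed by the first $\ell-1$ entries of all the sequences. Let $\Vote$ be the plurality vote of the predictors $\Halve(S_\ell,\cdot)$ for $s/2<\ell\le s$. The next proof adapts the two-martingale argument of \citet{ACSZ} to several distributions.

\begin{lemma}\label{lem:vote}
Suppose that the sequences are independent and labeled by $h\in\Hc$, and that the points of the $i$-th are i.i.d.\ from $\mu_i$. Let $L=\log B_k(qs)$. For each $i$ and $\lambda>0$, with probability at least $1-e^{-\lambda}$,
\[
\mu_i(\Vote\ne h)\le(8L+16\lambda)/s .
\]
\end{lemma}

\begin{proof}
Let $z_\ell$ be the $\ell$-th point of sequence $i$. Let $I_\ell$ indicate that $\Halve(S_\ell,z_\ell)\ne h(z_\ell)$, and let $r_\ell=\mu_i(\Halve(S_\ell,\cdot)\ne h)$. Sums and products run over $s/2<\ell\le s$.

Let $\Gc_\ell$ be the $\sigma$-field that records, for every sequence, the multiset of its first $\ell$ entries and each later entry. Condition on $\Gc_\ell$ and on the $\ell$-th entries of the other sequences. Then the set $Z$ consisting of $z_\ell$ and the domain of $S_\ell$ is fixed, and $z_\ell$ is uniform in a multiset of size $\ell$. A mistake requires $z_\ell$ to have multiplicity one and to be one of the at most $L$ points of $Z$ counted in Lemma~\ref{lem:halve}. Thus $\E[I_\ell\mid\Gc_\ell]\le L/\ell$. Every $I_{\ell'}$ with $\ell'>\ell$ is $\Gc_\ell$-measurable, so successive conditioning in increasing order of $\ell$ gives
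\[
\E\,2^{\sum I_\ell}\le\prod(1+L/\ell)\le e^L .
\]
In the other direction, given the first $\ell-1$ entries of all sequences, the expectation of $2^{-I_\ell}$ is $1-r_\ell/2\le e^{-r_\ell/2}$. Therefore $\E\big[e^{\sum r_\ell/2}\,2^{-\sum I_\ell}\big]\le1$.

The Cauchy--Schwarz inequality now gives $\E\,e^{\sum r_\ell/4}\le e^{L/2}$. By Markov's inequality, $\sum r_\ell\le2L+4\lambda$ with probability at least $1-e^{-\lambda}$. The error of the vote is at most twice the average error of its $s/2$ voters, which is $(4/s)\sum r_\ell$.
\end{proof}

We next boost $\Vote$ without using random coins. For $j\in[J]$, set $s=2^{12}dj$ and $b=2^{j+1}j^2s$. The learner $\Fit_j$ takes $j$ batches of $b$ consistently labeled examples, that is, $2^{j+13}j^4d$ examples in all. In round $\tau\in[j]$ it has predictors $g_1,\dots,g_{\tau-1}$, and it proceeds as follows.
\begin{enumerate}
\item Group the examples of batch $\tau$ by the number of earlier predictors that misclassify them.
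\item Keep the first $s$ examples of each group that has at least $s$. There is such a group, since $b\ge js$.
\item Let $g_\tau$ be $\Vote$ applied to the kept sequences.
\end{enumerate}
The output is the plurality vote of $g_1,\dots,g_j$, and its description consists of the kept sequences.

\begin{lemma}\label{lem:fit}
On every consistently labeled input, $\Fit_j$ trains in $2^j\Gamma$ operations, and its output $f$ is evaluated in $\Gamma$ operations. If the points are i.i.d.\ from $\mu$ and labeled by $h\in\Hc$, then $\mu(f\ne h)\le2^{1-j}$ with probability at least $1-\delta2^{-j-1}$.
\end{lemma}

\begin{proof}
Evaluating $g_1,\dots,g_j$ at a point takes at most $js$ calls to $\Halve$, each on at most $js=2^{12}j^2d$ points. Both cost bounds follow from Lemma~\ref{lem:tree} and \eqref{eq:growth}.

Let $M_\tau(x)$ be the number of predictors among $g_1,\dots,g_\tau$ that differ from $h$ at $x$. Condition on the batches before round $\tau$. The groups then correspond to the at most $j$ fixed sets $\{M_{\tau-1}=i\}$. Call such a set \emph{heavy} if its mass is at least $2s/b=2^{-j}/j^2$, and put $\lambda=4dj$. By the Chernoff bound, a heavy set receives fewer than $s$ examples with probability at most $e^{-s/4}\le e^{-\lambda}$.

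Condition further on the group of every example in the batch. The kept sequences are then independent, and each is i.i.d.\ from $\mu$ conditioned on its set. By \eqref{eq:growth}, $\log B_k(js)\le17dj$. So by Lemma~\ref{lem:vote}, the conditional error of $g_\tau$ on any one of these sets is at most $200/2^{12}<1/16$, except with probability $e^{-\lambda}$. Hence, except with probability $2j^2e^{-4dj}\le\delta2^{-j-1}$, every $g_\tau$ has conditional error at most $1/16$ on every heavy set of its round. Assume that this is the case.

Put $\phi_\tau(i)=\Pr[i+\mathrm{Bin}(j-\tau,1/16)\ge j/2]$. This function takes values in $[0,1]$, is nondecreasing in $i$, and satisfies $\phi_{\tau-1}(i)=\frac{15}{16}\phi_\tau(i)+\frac1{16}\phi_\tau(i+1)$. Let $\Phi_\tau=\E_{x\sim\mu}\,\phi_\tau(M_\tau(x))$. Heavy sets contribute at most $0$ to $\Phi_\tau-\Phi_{\tau-1}$. The other sets contribute at most their total mass, which is at most $2^{-j}/j$. Therefore
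\[
\mu(f\ne h)\le\Phi_j\le\Phi_0+2^{-j}\le2^j16^{-j/2}+2^{-j}=2^{1-j}.\qedhere
\]
\end{proof}

\paragraph{Selecting a predictor.}
Running $\Fit_J$ on every candidate labeling gives about $\eps^{-k}$ predictors. Testing each on $\eps^{-2}$ examples would cost about $\eps^{-(k+2)}$ operations, and a union bound would lose a factor $\log(1/\eps)$ in the sample size. We avoid both losses by estimating only differences of risk between consecutive levels. Deeper levels have more predictors, but they need fewer examples.

\begin{proof}[Proof of Theorem~\ref{thm:learner}]
\underline{The algorithm.}
For $j\in[J]$, put
\[
\eta_j=\frac{2^j\eps}{256j^2}\le\frac12,\qquad\Lambda_j=17dj,\qquad m_j=\frac{64j^2\Lambda_j}{\eta_j\eps}=17\cdot2^{14}\cdot\frac{dj^5}{2^j\eps^2}.
\]
Split the sample into blocks $U_1,\dots,U_J,W_1,\dots,W_J$ with $|U_j|=2^{j+13}j^4d$ and $|W_j|=m_j$. The total size is $O(dJ^4/\eps+d/\eps^2)=O(d/\eps^2)$, as claimed.

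Ignore the labels in the blocks $U_j$, and apply Lemma~\ref{lem:tree} to their distinct points in order of first appearance. Let $V_j$ be the level of the tree that labels the points of $U_1,\dots,U_j$, and let $V_0$ consist of the empty labeling. Each $p\in V_j$ has a restriction $p^-\in V_{j-1}$. The first $j$ blocks contain at most $2^{j+14}j^4d$ points, so \eqref{eq:growth} gives
\begin{equation}\label{eq:levels}
\ln|V_j|\le14dj\qquad\text{and}\qquad|V_j|\le2^{jk}\Gamma .
\end{equation}
For $p\in V_j$, let $f_{j,p}$ be the output of $\Fit_j$ on $U_j$ labeled by $p$. At level $0$ use a fixed constant predictor $f_0$. Define
\begin{align*}
Z_{j,p}(x,y)&=\mathbf 1[f_{j,p}(x)\ne y]-\mathbf 1[f_{j-1,p^-}(x)\ne y],\\
\Delta_{j,p}&=\frac1{m_j}\sum_{(x,y)\in W_j}\big(Z_{j,p}(x,y)+\eta_jZ_{j,p}(x,y)^2\big).
\end{align*}
The \emph{score} of $p\in V_J$ is $\sum_j\Delta_{j,p_j}$, where $p_j$ is its restriction to level $j$. Output $\hat f=f_{J,\hat p}$ for a labeling $\hat p$ of least score.

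\underline{Correctness.}
Fix $D$ with marginal $\mu$, and fix $h\in\Hc$ whose risk is within $\eps/4$ of the infimum. Let $p^*\in V_J$ be the restriction of $h$. By Lemma~\ref{lem:fit}, with probability at least $1-\delta/2$ we have $\mu(f_{j,p_j^*}\ne h)\le2^{1-j}$ for all $j$; for $j=0$ this is trivial. Fix blocks $U_1,\dots,U_J$ for which this holds. Then all the functions $Z_{j,p}$ are fixed, and $\E_DZ_{j,p_j^*}^2\le6\cdot2^{-j}$.

For $|u|\le1/2$ we have $e^{-u-u^2}\le1-u$ and $e^{u+u^2}\le1+u+4u^2$. Taking $u=\eta_jZ_{j,p}$ and using the independence of the examples in $W_j$, we obtain
\[
\E\,e^{-\eta_jm_j\Delta_{j,p}}\le e^{-\eta_jm_j\E_DZ_{j,p}},\qquad
\E\,e^{\eta_jm_j\Delta_{j,p}}\le e^{\eta_jm_j(\E_DZ_{j,p}+4\eta_j\E_DZ_{j,p}^2)} .
\]
Note that $\Lambda_j/(\eta_jm_j)=\eps/(64j^2)$. By Markov's inequality, each of the inequalities
\begin{align}
\E_DZ_{j,p}&\le\Delta_{j,p}+\frac{\eps}{64j^2}\qquad(p\in V_j),\label{eq:all}\\
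\Delta_{j,p_j^*}&\le\E_DZ_{j,p_j^*}+\frac{24\eps}{256j^2}+\frac{\eps}{64j^2}\label{eq:target}
\end{align}
fails with probability at most $e^{-\Lambda_j}$. By \eqref{eq:levels}, all of them hold except with probability $\sum_j2e^{-3dj}\le\delta/2$.

Along any path in the tree, the expectations $\E_DZ_{j,p_j}$ sum to $\R_D(f_{J,p})-\R_D(f_0)$. Sum \eqref{eq:all} along $\hat p$, use that the score of $\hat p$ is at most that of $p^*$, and then sum \eqref{eq:target}. This gives
\[
\R_D(\hat f)\le\R_D(f_{J,p^*})+\sum_j\frac{\eps}{8j^2}\le\R_D(h)+\frac\eps2+\frac\eps4\le\inf_{h'\in\Hc}\R_D(h')+\eps .
\]

\underline{Cost.}
Building the tree takes $\eps^{-(k+1)}\Gamma$ operations, by Lemma~\ref{lem:tree} and \eqref{eq:growth}. For $p\in V_j$, reading $p$ and training $f_{j,p}$ takes $2^j\Gamma$ operations, and computing $\Delta_{j,p}$ takes $m_j\Gamma$. Since $k\ge1$ and $2^J=4/\eps$, the total is at most
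\[
\sum_{j=1}^J2^{jk}\big(2^j+2^{-j}\eps^{-2}\big)\Gamma\le\eps^{-(k+1)}\Gamma .
\]
The cost of a prediction is given by Lemma~\ref{lem:fit}.
\end{proof}

\begin{remark}\label{rem:zero}
If $k=0$, Lemma~\ref{lem:tree} with $r=1$ leaves one label at each point. Then $\Hc$ has a single member, which is computed with a constant number of operations and without examples.
\end{remark}

\section{A General Method for Time-Bounded Learnability with $|\Y|<\infty$}

We now pass from the Natarajan dimension to arbitrary families $\Psi$. Each of the two translations below makes a constant number of calls, so it preserves every time bound.

\subsection{Necessary Conditions}

\begin{proposition}\label{prop:psi-upper}
For every family $\Psi$, we have $\psidim_\Cc(\Hc)\le5\,\Ndim_\Cc(\Hc)\log K$.
\end{proposition}

This has the same order as the comparison of \citet{BCHL} for the ordinary dimensions. For computable dimensions, the inequality of \citet{GLU} gives $O(k\log(kK))$ from a Natarajan $k$-witness with $k\ge1$. We follow their counting argument, using the list from Lemma~\ref{lem:tree}.

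\begin{proof}
Let $k=\Ndim_\Cc(\Hc)$ be finite, and let $r=\lfloor5k\log K\rfloor+1$. We claim that $B_k(r)<2^r$. This is clear for $k=0$. Otherwise $z=r/k>5\log K$, so $2^z/z\ge K^5/(5\log K)>e\kappa$, and $B_k(r)\le(e\kappa z)^k<2^r$. Given $r$ points and $r$ maps from $\Psi$, list the labelings of Lemma~\ref{lem:tree} and apply the maps to each. Some vector in $\{0,1\}^r$ does not occur, and we return the first such vector.
\end{proof}

\subsection{Sufficient Conditions}

\begin{proposition}\label{prop:psi-lower}
If $\Psi$ is a distinguisher, then a Natarajan query of size $k+1$ can be answered with one call to a $k$-witness of $\Psi$-dimension. Hence $\Ndim_\Cc(\Hc)\le\psidim_\Cc(\Hc)$, and Theorem~\ref{thm:learner} applies to witnesses of $\Psi$-dimension with the same $k$.
\end{proposition}

\begin{proof}
For each point $x$ of the query, look up in a fixed table a $\psi_x\in\Psi$ that maps $E_x$ bijectively onto $\{0,1\}$. Call the witness on these maps, and pull its answer back to $\prod_xE_x$. A hypothesis that realized the resulting labeling would also realize the answer.
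\end{proof}

\subsection{A Meta-Characterization for Time-Bounded Learnability}

We can now state our main result.

\begin{theorem}\label{thm:meta}
Let $2\le K=|\Y|<\infty$, let $\Psi$ be a family of maps $\Y\to\{0,1,*\}$, and let $\Cc$ be any nonempty family of time bounds. The equivalence
\[
\Hc\text{ is $\Cc$-learnable}\iff\psidim_\Cc(\Hc)<\infty
\]
holds for all $\Hc\subseteq\Y^\X$ if and only if $\Psi$ is a distinguisher.

In that case $k=\Ndim_\Cc(\Hc)$ satisfies $k\le\psidim_\Cc(\Hc)\le5k\log K$. If $1\le k<\infty$, then for $\eps\le1/16$ and $\delta\le1/8$,
\[
c\,\frac{k+\log(1/\delta)}{\eps^2}\le m_\Cc(\Hc,\eps,\delta)\le C\,\frac{k\log K+\log(1/\delta)}{\eps^2},
\]
where $c,C>0$ are absolute constants. The upper bound is attained, for all $\eps$ and $\delta$, by one algorithm. For some $t\in\Cc$, it trains in time $O(\eps^{-(k+1)}\Gamma\,t(n))$ and predicts in time $O(\Gamma\,t(n))$, where $\Gamma=(K\log\frac1{\eps\delta})^{O(k)}$.
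\end{theorem}

\begin{proof}
Let $\Psi$ be a distinguisher. Propositions~\ref{prop:psi-upper} and~\ref{prop:psi-lower} compare the two dimensions. Theorem~\ref{thm:necessary} gives necessity and the lower bound. Theorem~\ref{thm:learner} and Remark~\ref{rem:zero} give sufficiency and the upper bounds.

For the converse we use the example of \citet{GLU}. Suppose that no member of $\Psi$ maps the pair $E$ onto $\{0,1\}$. The class $E^\X$ has a constant-time $0$-witness, which returns a bit outside $\psi(E)$. It has no Natarajan witness, so by Theorem~\ref{thm:necessary} it is not $\Cc$-learnable.
\end{proof}

\begin{remark}
Let $\Cc$ be the family of all computable time bounds. Every total algorithm has such a bound, so $\psidim_\Cc$ is the computable $\Psi$-dimension, and CPAC learnable classes are $\Cc$-learnable. Conversely, our algorithm becomes a CPAC learner that is not told $\eps$ and $\delta$: run it with $\eps=\delta=2^{-i}$ for the largest $i$ that the sample size allows, and output a constant predictor if there is no such $i$. Thus Theorem~\ref{thm:meta} contains the main theorem of \citet{GLU}.
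\end{remark}

For polynomial bounds, Theorem~\ref{thm:meta} and Remark~\ref{rem:realizable} give the following.

\begin{corollary}
Let $\Y$ be finite and let $\Psi$ be a distinguisher. The following are equivalent for every class $\Hc$.
\begin{enumerate}
\item Some polynomial-time learner meets the $(1/8,1/8)$ guarantee on realizable distributions.
\item $\Hc$ has a polynomial-time $k$-witness of $\Psi$-dimension for some $k$.
\item One algorithm learns $\Hc$ agnostically from $O(\log(2/\delta)/\eps^2)$ examples in time polynomial in $n$, $1/\eps$ and $\log(1/\delta)$.
\end{enumerate}
\end{corollary}

\subsection{Optimality of the Exponent}

Our learner trains and then makes $2/\eps$ predictions with $\eps^{-(k+1)}\Gamma$ calls to the witness. For fixed $k$ and $K$, this is optimal up to logarithmic factors, for every distinguisher.

\begin{theorem}\label{thm:oracle}
Fix $\Psi$, $k\ge1$, $\eps\le1/4$ and any sample size $m$. Suppose that an oracle algorithm with sample size $m$ is an $(\eps,1/2)$-learner for $\Hc$ whenever its oracle is a $k$-witness of $\Psi$-dimension for $\Hc$. If it makes at most $Q$ calls in training and at most $q$ calls per prediction, then
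\[
Q+\frac{2q}{\eps}\ge\frac12\,(4\eps)^{-(k+1)} .
\]
This holds even if training is randomized and only classes with one member are considered.
\end{theorem}

\begin{proof}
\underline{The witnesses.}
Name two of the labels $0$ and $1$. For a finite set $A\subseteq\X$, consider the class $\{\mathbf 1_A\}$. On a set $X$ of $k+1$ points, let $v_A(X)$ be the all-zero labeling if $X\subseteq A$, and the all-one labeling otherwise. Then $v_A(X)\ne\mathbf 1_A|_X$. Define a witness $w_A$ as follows. If some $\psi_i$ does not map $\{0,1\}$ onto $\{0,1\}$, take the first such $i$, and return the first vector whose $i$-th bit is outside $\psi_i(\{0,1\})$. Otherwise return the image of $v_A(X)$ under the maps. The witnesses $w_A$ and $w_\emptyset$ agree unless all queried points lie in $A$.

\underline{The distribution.}
Let $\rho=4\eps$, and fix a set $X_0$ of $M$ points. Give its points independent uniform labels $y(x)\in\{0,1\}$, and let $D$ be uniform on the pairs $(x,y(x))$. Put each point with $y(x)=1$ into $A$ independently with probability $\rho$.

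Run the algorithm on $S\sim D^m$ with the oracle $w_\emptyset$, and let $f_0$ be its predictor. Given $S$ and the algorithm's coins, $f_0$ is fixed and the labels outside $S$ are independent uniform bits. Also, $\R_D(\mathbf 1_A)$ is an average of $M$ independent indicators of mean $(1-\rho)/2$. So with probability $1-o(1)$ as $M\to\infty$,
\begin{equation}\label{eq:null}
\R_D(f_0)\ge\frac12-\frac\eps8\qquad\text{and}\qquad\R_D(\mathbf 1_A)\le\frac12-2\eps+\frac\eps8 .
\end{equation}

\underline{Changing the oracle.}
Given $y$, $S$ and the coins, the calls of this run are fixed. Each has all its points in $A$ with probability at most $\rho^{k+1}$. Hence such a call occurs in training with probability at most $Q\rho^{k+1}$. Let $\beta$ be the fraction of $x\in X_0$ for which the computation of $f_0(x)$ makes such a call. Then $\E\beta\le q\rho^{k+1}$, so $\Pr[\beta\ge\eps/2]\le2q\rho^{k+1}/\eps$.

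Suppose that \eqref{eq:null} holds, that no such call occurs in training, and that $\beta<\eps/2$. With the oracle $w_A$, training then produces the same description, and the predictor differs from $f_0$ on at most a $\beta$ fraction of $X_0$. Its risk exceeds $\R_D(\mathbf 1_A)$ by at least $2\eps-\eps/4-\eps/2>\eps$. But for each fixed $y$ and $A$, this has probability at most $1/2$. Therefore
\[
1-(Q+2q/\eps)\rho^{k+1}-o(1)\le1/2 ,
\]
and the theorem follows by letting $M\to\infty$.
\end{proof}

\section{Infinite Label Spaces and the DS Dimension}\label{sec:infinite}

In this section $\Y=\{0,1\}^*$, the parameter $n$ also bounds the lengths of the labels in the input, and $\Cc$ is the family of polynomial time bounds. A witness can reject labels that it is shown, but a learner must also produce labels. The following notion captures this second task. It is an algorithmic form of the weak leave-one-out property used by \citet{BCDMY}.

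\begin{definition}[Guesser]
An \emph{$a$-guesser} for $\Hc$ is a function $g$ that maps a labeling of $a$ points and one further point to a label, with the following property. For every $h\in\Hc$ and every set $X$ of $a+1$ points, some $x\in X$ satisfies $g(h|_{X\setminus\{x\}},x)=h(x)$.
\end{definition}

With $K$ labels, every class has a linear-time $(K-1)$-guesser, by the classical hat-guessing strategy: the $i$-th point guesses that the labels sum to $i$ modulo $K$. This is why guessers do not appear in Theorem~\ref{thm:meta}. It also shows that a guesser alone does not imply learnability.

\begin{theorem}\label{thm:infinite}
For $\Y=\{0,1\}^*$, a class is learnable in polynomial time if and only if, for some $k$ and $a$, it has a polynomial-time Natarajan $k$-witness and a polynomial-time $a$-guesser.
\end{theorem}

Here the time is polynomial in $n$ for each fixed $\eps$ and $\delta$. We do not claim a polynomial dependence on $1/\eps$.

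The proof uses a covering lemma. For a sequence $T$ of $a$ examples, let $g_T(x)$ be the first label given to $x$ in $T$, if there is one. Otherwise let $g_T(x)=g(T,x)$ if the points of $T$ are distinct, and let it be the empty string if they are not.

\begin{lemma}\label{lem:cover}
Let $g$ be an $a$-guesser for $\Hc$, let $h\in\Hc$, and let $Z\subseteq\X$ be finite and nonempty. There are at most $(a+1)\ln|Z|+1$ sequences $T_i$, each of $a$ points of $Z$ labeled by $h$, such that every $x\in Z$ has $g_{T_i}(x)=h(x)$ for some $i$.
\end{lemma}

\begin{proof}
In any sequence of $a+1$ points labeled by $h$, some entry is predicted correctly from the others. Indeed, a repeated point is, and if there is none, the definition of a guesser applies. Draw the entries independently and uniformly from the points of $Z$ not yet covered. By exchangeability, the last entry is predicted correctly with probability at least $1/(a+1)$. So some $T$ covers at least this fraction of the remaining points. After $\ell$ such choices, at most $|Z|e^{-\ell/(a+1)}$ points remain.
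\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
We prove necessity here and sufficiency in Appendix~\ref{app:infinite}. The witness comes from Theorem~\ref{thm:necessary} and Remark~\ref{rem:realizable}.

For the guesser, take a polynomial-time $(1/8,1/8)$-learner with sample size $m\ge1$, and let $a+1=4m$. Let $g(h|_{X\setminus\{x\}},x)$ be the plurality of $f_S(x)$ over all sequences $S$ of $m$ points of $X\setminus\{x\}$ labeled by $h$. This takes a constant number of calls to the learner. Draw $x$ and the points of $S$ independently and uniformly from $X$. Then $\Pr[f_S(x)\ne h(x)]\le1/4$ and $\Pr[x\notin S]\ge3/4$. Given $x\notin S$, the error probability is therefore at most $1/3$. So for some $x$, at most a third of the votes are wrong.
\end{proof}

The guesser cannot be replaced by a witness for the DS dimension. Such a witness receives a pseudo-cube and returns a member that the class does not realize. Every coordinate of a pseudo-cube takes at least two values, so the algorithm below is a witness for pseudo-cubes of every positive dimension.

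\begin{proposition}
There is a function $h:\X\to\{0,1\}^*$ with the following properties. Given $x$ and a finite set of at least two labels, one can find in polynomial time a member of the set other than $h(x)$. Yet $\{h\}$ is not learnable in polynomial time unless $\mathsf{NP}\subseteq\mathsf P/\poly$.
\end{proposition}

\begin{proof}
If $x$ encodes a satisfiable formula, let $h(x)$ be the bit $1$ followed by its lexicographically least satisfying assignment. Otherwise let $h(x)$ be the empty string. Suppose that we are given a set of labels. If it contains a nonempty label that does not encode a satisfying assignment of $x$, return that label. Otherwise it contains a satisfying assignment. Return the empty string if it is present, and the largest assignment if it is not. In each case the output differs from $h(x)$.

If $\{h\}$ is learnable in polynomial time, then it has a polynomial-time guesser. We argue as \citet{Ko} does for P-selective sets. Apply Lemma~\ref{lem:cover} to all strings of length $n$, and use the $O(n)$ sequences $T_i$ as advice. A formula $x$ of length $n$ is satisfiable if and only if some $g_{T_i}(x)$ encodes a satisfying assignment. Hence $\mathsf{SAT}\in\mathsf P/\poly$.
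\end{proof}

\section{Conclusion}

For finite label spaces, distinguishers characterize agnostic learnability under every family of time bounds. The least size of a witness within the family determines the optimal sample size up to a factor of $\log K$, and it determines the optimal exponent of a black-box learner exactly. With infinitely many labels, polynomial-time learning requires a guesser as well. We leave open whether the $\log K$ gap can be closed at the same running time, and whether the learner of Theorem~\ref{thm:infinite} can be made polynomial in $1/\eps$.

\appendix

\section{Proof of Sufficiency in Theorem~\ref{thm:infinite}}\label{app:infinite}

We follow the two-stage compression scheme of \citet{BCDMY}, with the guesser and $\Halve$ in place of one-inclusion graphs. The passage to agnostic learning is that of \citet{DMY}.

\begin{proof}
Let $w$ be a polynomial-time Natarajan $k$-witness, and let $g$ be a polynomial-time $a$-guesser. We may assume $k\ge1$, since an answer can be extended arbitrarily to one more point. For a sample size $m\ge3$, put
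\[
\ell=\lfloor(a+1)\ln m\rfloor+1,\qquad u=\lfloor8\ln m\rfloor+1 .
\]
Define $B_k$ with $K=\ell$, and choose $s=O(k\log\ell)$ such that $\log B_k(s+1)\le(s+1)/4$. Let $c=a\ell+us$. For fixed $a$ and $k$, we have $c=O(\log^2m)$.

\underline{Reconstruction.}
Any sequence of $c$ examples defines a predictor, as follows. Split it into sequences $T_1,\dots,T_\ell$ of length $a$ and sequences $S_1,\dots,S_u$ of length $s$. The \emph{menu} at $x$ is the list $g_{T_1}(x),\dots,g_{T_\ell}(x)$, with repeated entries replaced by the first unused strings. Identify each menu with $[\ell]$. Then $w$ answers queries over the label set $[\ell]$, so $\Halve$ is defined, and Lemma~\ref{lem:halve} holds with $K=\ell$ for admissible labelings from the menus. The predictor is the plurality vote of $\Halve(S_i,\cdot)$ over $i\in[u]$. If some $S_i$ is inconsistent or has a label outside its menu, use a constant predictor instead.

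\underline{Compression.}
We claim that for every sample $S$ of size $m$ and every $h\in\Hc$, some sequence of $c$ examples from $S$ defines a predictor whose empirical risk is at most that of $h$. Let $Z$ be the set of points $x$ such that $(x,h(x))$ occurs in $S$. If $Z$ is empty, any sequence works. Otherwise, by Lemma~\ref{lem:cover}, choose $T_1,\dots,T_\ell$ so that $h(x)$ is in the menu of every $x\in Z$.

Draw $s+1$ points independently from any distribution on $Z$, and label them by $h$. When each entry is predicted from the others by $\Halve$, repeated points are predicted correctly. So by Lemma~\ref{lem:halve}, at most $(s+1)/4$ entries are predicted wrongly. By exchangeability, some sequence of $s$ examples gives error at most $1/4$ under the chosen distribution.

By the minimax theorem, there is a distribution over such sequences under which every $x\in Z$ is misclassified with probability at most $1/4$. Draw $S_1,\dots,S_u$ independently from it. By Hoeffding's inequality, the vote is wrong at a given $x\in Z$ with probability at most $e^{-u/8}<1/m$. So some choice is correct on all of $Z$, which proves the claim.

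\underline{Learning.}
The learner tries all $m^c$ sequences of sample positions and outputs a predictor of least empirical risk. For fixed positions, the predictor is independent of the at least $m-c$ other examples. Fix also a nearly optimal $h\in\Hc$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, the true and empirical risks of $h$ and of all these predictors differ by at most
\[
\frac cm+\sqrt{\frac{c\ln m+\ln(4/\delta)}{2(m-c)}} .
\]
This bound does not depend on the distribution, and it tends to $0$ as $m\to\infty$. Together with the claim, it shows that we have an $(\eps,\delta)$-learner once $m$ is large enough.

For this fixed $m$, training and prediction make a constant number of calls to $g$ and $w$. The labels passed to $w$ are menu entries, which have length polynomial in $n$. The learner therefore runs in polynomial time.
\end{proof}

\end{document}
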